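\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Recovering Geodesic Distances from Finitely Many\\ Uncalibrated Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $y_1,\dots,y_m$ be observers in an unknown geodesic space. Each reports an unknown increasing function of its distance to the points of an $\eps$-net, and so can only rank those points, with resolution $\eps$. How many observers does it take to turn rankings into distances? The ruler that Fefferman, Marty and Ren build for an observer region assumes that all observers share one link function and that every length in $[0,1]$ occurs as a distance between two of them.

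We show that three observers can suffice if they share a link, and four if each has its own. Neither number can be lowered. Success depends on the arithmetic of the distances between the observers. For every configuration in general position we determine the minimax error up to a constant factor, as an explicit function from simultaneous Diophantine approximation, and we attain it by linear programming. With individual links, the error is $\eps^{1-2/(m(m-3))}$ up to a logarithmic factor for almost every configuration in which no single observer is the farthest from all the others. Four observers at the corners of a $1\times2$ rectangle achieve error $\Theta(\sqrt\eps)$, while at the corners of a $3\times4$ rectangle the error does not tend to zero.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $(\M,d)$ be an unknown geodesic space containing observers $y_1,\dots,y_m$ and a finite family $X$ of sources. Write $r_i(x)=d(y_i,x)$. Observer $i$ measures a noisy version of $F_i(r_i(x))$, where the link function $F_i$ is increasing and otherwise unknown. A signal strength, with its sign reversed, is a typical example. Averaging can reduce the noise, but it leaves $F_i$ in place, and what remains is an approximate ranking of the sources by distance.

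Fefferman, Marty and Ren \cite{FMR} pass from rankings to distances by building a ruler. Their theorem on partial observability \cite[Theorem 1.5]{FMR} concerns a space of diameter one with an observer set $Y$, all of whose points have the same link. Two of its hypotheses are geometric:
\begin{enumerate}
\item[(D2)] for all $x,x'\in\M$, some $y\in Y$ has $|d(y,x)-d(y,x')|=d(x,x')$;
\item[(D3)] every number in $[0,1]$ is the distance between two points of $Y$.
\end{enumerate}
Condition (D2) converts distances to observers into distances between sources. Condition (D3) drives the ruler: a length is halved by finding two observers that far apart and locating a midpoint between them. It forces $Y$ to be uncountable, and an $\eps$-net of $Y$ to have $\gtrsim\eps^{-1/2}$ points.

We ask what happens when the number of observers is fixed, and when their links may differ. \emph{Can a finite array of observers calibrate itself, and how accurately?} To our knowledge this question has not been considered for geodesic spaces. We answer it for all arrays outside finitely many hyperplanes.

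\subsection{Results and Interpretation}

An \emph{array} is a metric $D=(d_{ij})$ of diameter one on $[m]$, where $m\ge2$. A \emph{realization at scale $\eps$} consists of a geodesic space $\M$, points $y_i$ with $d(y_i,y_j)=d_{ij}$, and a finite labelled family $X$ that comes within $\eps$ of every point of $\M$. We consider two kinds of data. In the \emph{individual model} we are given a total order $\prec$ on each set $\{i\}\times X$. In the \emph{shared model}, which corresponds to a common link, we are given one total order on $[m]\times X$. In both models, comparable pairs satisfy
\begin{equation}\label{eq:rank}
r_j(x')>r_i(x)+\eps\quad\Longrightarrow\quad (i,x)\prec(j,x').
\end{equation}
If the links are $C$-bilipschitz, sorting readings of accuracy $\eps/(2C)$ produces such data.

Very large distances cannot be recovered. For instance, no ranking reveals the length of a long interval attached at a point equidistant from the observers. We therefore define the \emph{range} of observer $i$ to be $R_i=\max_jd_{ij}$ in the individual model and $R_i=\max_{k,l}d_{kl}=1$ in the shared model. The minimax error is
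\[
\Err_D(\eps)=\inf_{\hat r}\ \sup\ \max_{i,x}\big|\hat r_i(x)-\min\{r_i(x),R_i\}\big|.
\]
The supremum is over realizations and rankings at scale $\eps$. The estimator $\hat r$ sees the rankings and may depend on $D$ and $\eps$.

The answer is expressed through the following numbers, which we call the \emph{slips} of $D$:
\begin{align*}
&d_{ij}-d_{jk}+d_{kl}-d_{li}\quad(i,j,k,l\text{ distinct})&&\text{in the individual model},\\
&d_{ij}-d_{kl}\quad(i\ne j,\ k\ne l)&&\text{in the shared model}.
\end{align*}
Let $\|t\|$ be the distance from $t$ to the nearest integer, and set
\[
\delta_D(\xi)=\max_{\gamma\text{ a slip}}\|\xi\gamma\|,\qquad
\Omega_D(\eps)=\sup_{\xi\ge1}\ \min\Big\{\frac1\xi,\ \frac{\eps}{\delta_D(\xi)}\Big\}.
\]
Here an empty maximum is $0$ and $\eps/0=\infty$.

An observer $q$ is an \emph{outlier} if it is the unique farthest observer from every $i\ne q$. The array is in \emph{general position} if, for distinct indices,
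\begin{enumerate}[label=(G\arabic*)]
\item $d_{ij}<d_{ik}+d_{kj}$;
\item $d_{ij}\ne d_{ik}$;
\item $d_{ij}+d_{kl}\ne d_{jk}+d_{li}$ (required only in the individual model).
\end{enumerate}

\begin{theorem}[Minimax error]\label{thm:main}
Fix either model and an array $D$. There are $K,\eps_0>0$, depending only on $D$, such that the following hold for $0<\eps\le\eps_0$.
\begin{enumerate}[(a)]
\item $\Err_D(\eps)\ge\Omega_D(\eps)/K$. In the individual model, if $D$ has an outlier, then $\Err_D(\eps)\ge1/K$.
\item Suppose that $D$ is in general position and, in the individual model, has no outlier. Then $\Err_D(\eps)\le K\Omega_D(\eps)$. This bound is attained by an algorithm that runs in time polynomial in $m|X|$ and is given neither $D$ nor $\eps$. It also recovers $D$ to within $K\Omega_D(\eps)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The upper bound uses rankings alone. The lower bound holds even if the estimator receives numerical readings within $\eps$ of $F_i(r_i(x))$, for unknown $2$-bilipschitz links.
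\end{remark}

The next theorem evaluates $\Omega_D$. Let $\kappa$ be the number of independent slips, that is,
\[
\kappa=\frac{m(m-3)}2\quad\text{(individual, $m\ge4$)},\qquad
\kappa=\binom m2-1\quad\text{(shared, $m\ge3$)}.
\]

\begin{theorem}[Exponents]\label{thm:exp}
In either model, $\Omega_D(\eps)\to0$ if and only if two slips have irrational ratio. For $m$ and $\kappa$ as above, the following hold as $\eps\to0$.
\begin{enumerate}[(a)]
\item Every array has $\Omega_D(\eps)\gtrsim\eps^{1-1/\kappa}$.
\item Lebesgue-almost every metric on $[m]$, rescaled to diameter one, has $\Omega_D(\eps)\lesssim\eps^{1-1/\kappa}|\log\eps|^{2/\kappa}$.
\item Almost every placement of the observers on the boundary of a Euclidean ball of dimension at least two, rescaled in the same way, has $\Omega_D(\eps)=\eps^{1-1/\kappa+o(1)}$.
\end{enumerate}
\end{theorem}

Two observers with a shared link have no nonzero slip, and neither do three with individual links, so these arrays always fail. With one more observer, the generic exponent is $1/2$. Generic arrays of four, five and six observers with individual links and no outlier have exponents $1/2$, $4/5$ and $8/9$.

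The corners of a non-square Euclidean rectangle are in general position and have no outlier. Before rescaling, the individual slips of the $1\times2$ rectangle are generated by $2$ and $2\sqrt5-2$. Their ratio is a quadratic irrational, so formula \eqref{eq:discrete} below gives $\Err_D(\eps)\asymp\sqrt\eps$. The slips of the $3\times4$ rectangle are integers, so $\Err_D(\eps)\asymp1$. This failure already occurs when the true space is the flat disc circumscribing the rectangle (Appendix~\ref{app:ball}).

Our last theorem returns to observer regions. It replaces (D3) by the presence of one suitable triangle, which the algorithm does not need to locate.

\begin{theorem}[Observer regions without (D3)]\label{thm:region}
Let $\M$ be a geodesic space of diameter one. Suppose that $Y\subset\M$ satisfies (D2) and contains an isometric copy of an array $D$ with $m\ge3$ satisfying (G1)--(G2). Let $Y'\subset Y$ and $X\subset\M$ be finite and $\eps$-dense in $Y$ and $\M$ respectively, with $\eps\le\eps_0(D)$. From a shared ranking of $Y'\times X$ at scale $\eps$, one can compute in polynomial time all distances in $X$ to within $K(D)\,\Omega_D(\eps)$.
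\end{theorem}

The cluster averages of \cite[Section 4.1]{FMR} produce such a ranking from one noisy reading per pair, and they do not use (D3). Theorem~\ref{thm:region} can therefore take the place of the ruler step in that paper.

\subsection{Methods and Intuition}

\subsubsection{Touching Balls}
In a geodesic space, the closed balls $B(y_i,s)$ and $B(y_j,t)$ meet exactly when $s+t\ge d_{ij}$. Rankings show which balls meet. Any competing assignment of radii $\phi_i(s)$ to the balls $B(y_i,s)$ must therefore make $\phi_i(s)+\phi_j(d_{ij}-s)$ constant on $[0,d_{ij}]$. Each pair of observers thus reflects one scale onto another. Composing reflections around a cycle translates a scale along itself by a slip.

\subsubsection{The Role of the Triangle Inequality}
These reflections are only partially defined, so it is not clear that they can be iterated. Take three observers with a shared link and side lengths $u<v<1$. Then $\phi'$ is symmetric on each of $[0,u]$, $[0,v]$ and $[0,1]$, so it has periods $1-u$ and $1-v$ on $[0,1]$. By the theorem of Fine and Wilf \cite{FW}, two incommensurable periods force a continuous function to be constant once the interval is as long as their sum. Here that condition reads $u+v\ge1$, which is the triangle inequality. The main work of the paper is to prove a stable statement of this kind for every array in Theorem~\ref{thm:main}(b).

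\subsubsection{Small Divisors}
A ripple of amplitude $A$ and frequency $\xi$ keeps the scales increasing if $A\lesssim1/\xi$. With suitable phases, it disturbs the touching of balls by at most $\eps$ if $A\delta_D(\xi)\lesssim\eps$. These are the two terms in $\Omega_D$. A transference theorem for lattices shows that no distortion can be much larger than the best ripple.

\subsection{Comparison with Previous Methods}

Table~\ref{tab} lists the closest results, all stated for rankings at scale $\eps$. The earlier ones use a number of observers that grows as $\eps\to0$. Huang, Jiradilok and Mossel \cite{HJMa,HJMb} have since improved the denoising step when every sample point acts as an observer. For an unknown link they rely on the bisection of \cite{FMR}.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Paper}&\textbf{Observers}&\textbf{Rankings}&\textbf{Error}\\
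\midrule
\cite{LG}&all of $X$&shared, exact&$O(\eps|\log\eps|)$\\
\cite[Section 3]{FMR}&all of $X$&individual&$O(\eps|\log\eps|)$\\
\cite[Section 4]{FMR}&$\eps$-net of a set with (D3)&shared&$O(\eps)$\\
This paper&fixed $m\ge3$&shared&$\Theta(\Omega_D(\eps))$\\
This paper&fixed $m\ge4$, no outlier&individual&$\Theta(\Omega_D(\eps))$\\
\bottomrule
\end{tabular}
\caption{Recovery of distances to the observers in a geodesic space. The last two rows assume general position and concern distances within range.}\label{tab}
\end{table}

When the space is known to be Euclidean, the problem is a form of ordinal unfolding. Arias-Castro, Berenfeld and Kane \cite{ABK} prove uniqueness when observers and sources both fill open sets, and tangent spheres appear in their argument. Banavar et al.\ \cite{BWAS} fit a separate link to each of finitely many anchors whose Euclidean positions are known.

Several of our tools are classical. Transferring equal steps between scales is the method of standard sequences in measurement theory \cite{KLST}. Small divisors arise from a similar composition of reflections in the Dirichlet problem for the vibrating string \cite{BD,John}. Lemma~\ref{lem:equation} uses Minty's parametrization of a monotone graph \cite{Minty}, and the lower bound is realized on the tight span of Isbell and Dress \cite{Isbell,Dress}.

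\subsection{Outline of paper}
Section~\ref{sec:prelim} collects facts about slips and tight spans. Section~\ref{sec:upper} gives the algorithm and the upper bounds, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:disc} lists open questions. The appendices treat the flat ball and the arithmetic of $\Omega_D$.

\section{Preliminaries}\label{sec:prelim}

Throughout, $K$ and the constants in $O(\cdot)$ depend only on $D$, and $K$ may increase from line to line. By its definition, $\Omega_D$ is nondecreasing and
\[
\eps\le\Omega_D(\eps)\le1\quad(\eps\le1),\qquad\Omega_D(C\eps)\le C\,\Omega_D(\eps)\quad(C\ge1).
\]

\subsection{Slips}

\begin{lemma}\label{lem:coords}
One can write $d_{ij}=w_i+w_j+g_{ij}$ for $i\ne j$, so that each $g_{ij}$ is a sum of at most two slips and each slip is a signed sum of at most four of the $g_{ij}$.
\end{lemma}

\begin{proof}
In the shared model, or if $m=2$, take $w_i=1/2$. Otherwise put $T_{ij}=d_{1i}+d_{1j}-d_{ij}$, $w_1=T_{23}/2$, and $w_i=d_{1i}-w_1$ for $i\ge2$. Then $g_{1i}=0$, and $g_{ij}=T_{23}-T_{ij}$ for $i,j\ge2$. Each difference $T_{ij}-T_{ik}$ is a slip, which gives the first claim. The $w_i$ cancel in every slip, which gives the second.
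\end{proof}

The following lemma is proved in Appendix~\ref{app:arith}.

\begin{lemma}\label{lem:transfer}
Suppose that $D$ has a nonzero slip. For $0<\eta\le1$ and $|t|\le2$ there are integers $n_\gamma$, indexed by the slips, such that
\[
\eta\sum_\gamma|n_\gamma|+\Big|t-\sum_\gamma n_\gamma\gamma\Big|\le K\Omega_D(\eta).
\]
\end{lemma}

\subsection{Tight Spans}

For $\eta\ge0$ let
\[
\mathcal T_\eta=\Big\{z\in[0,\infty)^m:\ \big|\min_{j\ne i}(z_i+z_j-d_{ij})\big|\le\eta\ \text{ for every }i\Big\}.
\]
The \emph{tight span} of $D$ is $\mathcal T=\mathcal T_0$ with the sup metric. We use the following standard facts \cite{Isbell,Dress}. The space $\mathcal T$ is compact and geodesic. It contains the points $y_i=(d_{ij})_j$, and $d(y_i,z)=z_i$ for $z\in\mathcal T$. Every $z\in[0,\infty)^m$ with $z_i+z_j\ge d_{ij}$ for all $i,j$ dominates a point of $\mathcal T$ coordinatewise.

\begin{lemma}\label{lem:span}
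Every $z\in\mathcal T_\eta$ is within $2\eta$ of $\mathcal T$.
\end{lemma}

\begin{proof}
Choose $z'\in\mathcal T$ with $z'_i\le z_i+\eta/2$ for all $i$. Given $i$, take $j\ne i$ with $z_i+z_j\le d_{ij}+\eta$. Then $z'_i\ge d_{ij}-z'_j\ge z_i-3\eta/2$.
\end{proof}

\section{Building Rulers from a Finite Array}\label{sec:upper}

We first compute a system of scales that is consistent with the rankings. Comparing it with the true distances yields a functional equation. We then show that every approximate solution of this equation is nearly linear.

\subsection{The Algorithm}

For $i\ne j$, let $X_{ij}$ be the set of sources $x$ such that no source precedes $x$ for both observer $i$ and observer $j$. The two observers rank $X_{ij}$ in opposite orders.

\begin{definition}
An \emph{$\eta$-ruler} $(u,c)$ consists of functions $u_i:X\to[0,\infty)$ and numbers $c_{ij}=c_{ji}\ge0$ for $i\neq j$, such that:
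\begin{enumerate}[label=(R\arabic*)]
\item $u_i(x)\le u_j(x')$ whenever $(i,x)\prec(j,x')$;
\item $|u_i(x)+u_j(x)-c_{ij}|\le\eta$ for $x\in X_{ij}$;
\item if $x_1,\dots,x_n$ lists $X_{ij}$ in the order of observer $i$, then consecutive terms of $0,u_i(x_1),\dots,u_i(x_n)$ differ by at most $\eta$.
\end{enumerate}
\end{definition}

\noindent\textbf{Algorithm.} Find an $\eta$-ruler with $\max c_{ij}=1$ and $\eta$ as small as possible. Output $c$ and $\hat r_i(x)=\min\{u_i(x),\hat R_i\}$, where $\hat R_i$ is the range computed from $c$.

\medskip
For each choice of the pair with $c_{ij}=1$, this is a linear program of polynomial size.

\begin{lemma}\label{lem:true}
Let $\bar r_i(x)=\max\{r_j(x'):(j,x')\preceq(i,x)\}$. Then $r_i\le\bar r_i\le r_i+\eps$, and $(\bar r,D)$ is a $6\eps$-ruler.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:rank}, and (R1) is clear. Fix $i\ne j$ and a shortest path from $y_i$ to $y_j$. For $s\in[0,d_{ij}]$, let $x^s$ be a source within $\eps$ of the point at arclength $s$.

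Suppose that $r_i(x)+r_j(x)>d_{ij}+4\eps$. By the triangle inequality both terms exceed $2\eps$, so some $s\in[0,d_{ij}]$ has $s<r_i(x)-2\eps$ and $d_{ij}-s<r_j(x)-2\eps$. Both observers rank $x^s$ before $x$, so $x\notin X_{ij}$. Hence $d_{ij}\le r_i+r_j\le d_{ij}+4\eps$ on $X_{ij}$. This gives (R2). Since $r_i-r_j\le d_{ij}$, it also gives $\bar r_i\le d_{ij}+3\eps$ on $X_{ij}$.

For each $s$, some $x\in X_{ij}$ equals $x^s$ or precedes it for both observers. Then $r_i(x)\le s+2\eps$ and $r_j(x)\le d_{ij}-s+2\eps$, so $|\bar r_i(x)-s|\le3\eps$. Thus the values of $\bar r_i$ on $X_{ij}$ lie in $[0,d_{ij}+3\eps]$ and come within $3\eps$ of every point of $[0,d_{ij}]$. This gives (R3).
\end{proof}

We have no a priori Lipschitz bound for $u_i$ in terms of $\bar r_i$. We avoid needing one by writing $\bar r_i$ as a function of $\bar r_i+\theta u_i$, at the cost of perturbing the array.

\begin{lemma}\label{lem:equation}
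Let $(u,c)$ be a $12\eps$-ruler and $0<\theta\le1/4$. Put $v_i=\bar r_i+\theta u_i$ and $e_{ij}=d_{ij}+\theta c_{ij}$. There are nondecreasing $1$-Lipschitz functions $\phi_i$ on $[0,\infty)$, all equal in the shared model, such that $\phi_i(0)=0$, $\bar r_i=\phi_i\circ v_i$, and
\begin{equation}\label{eq:main}
|\phi_i(s)+\phi_j(e_{ij}-s)-d_{ij}|\le\eta\qquad(i\ne j,\ \ 0\le s\le e_{ij})
\end{equation}
with $\eta=51\eps$.
\end{lemma}

\begin{proof}
Along each total order, the increments of $\bar r$ are nonnegative and no larger than those of $v$. Also $0\le\bar r\le v$. Define $\phi_i$ by linear interpolation through $(0,0)$ and the points $(v,\bar r)$ of that order, and make it constant beyond the last one.

The pair $(v,e)$ is a $9\eps$-ruler. List $X_{ij}$ as in (R3). Since $x_n$ comes first for observer $j$, we have $v_j(x_n)\le9\eps$, and so $v_i(x_n)\ge e_{ij}-18\eps$. Hence for each $s\in[0,e_{ij}]$ some $x\in X_{ij}$ has $|v_i(x)-s|\le18\eps$. Then $|v_j(x)-(e_{ij}-s)|\le27\eps$. Now use the Lipschitz bound and $|\bar r_i(x)+\bar r_j(x)-d_{ij}|\le6\eps$.
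\end{proof}

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $m\ge3$ and let $D$ be as in Theorem~\ref{thm:main}(b). There are $\theta\in(0,1/4]$ and $\eta_0>0$ with the following property. Let $E=(e_{ij})$ be symmetric with $|e_{ij}-d_{ij}|\le2\theta$. Let $\phi_i$ be nondecreasing $1$-Lipschitz functions with $\phi_i(0)=0$, all equal in the shared model, that satisfy \eqref{eq:main} for some $0<\eta\le\eta_0$. Then for some $\lambda\in[0,1]$,
\[
|\phi_i(s)-\lambda s|\le K\Omega_D(\eta)\qquad(i\ne j,\ \ 0\le s\le e_{ij}).
\]
\end{proposition}

\subsection{Proof of Rigidity}

Conditions (G1)--(G3), together with $d_{ij}>0$, say that finitely many linear forms are nonzero at $D$. Choose $\theta$ so that each takes at $E$ a value between $2/3$ and $4/3$ times its value at $D$. Then $E$ is a metric in general position, and these forms have size at least $1/K$ at $E$. If $D$ has no outlier, neither does $E$. In this subsection we regard slips as linear forms, with values $\gamma(D)$ and $\gamma(E)$.

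Fix $p,q$ with $e_{pq}=L:=\max e_{ij}$. We write $f\approx g$ on an interval if the oscillation of $f-g$ there is at most $K\eta$. This notation ignores additive constants.

\subsubsection{Periods and Mirrors}

\begin{lemma}[Unfolding]\label{lem:unfold}
Let $0<\sigma\le L\le\sigma'<2L$, with $b:=\sigma'-\sigma\ge1/K$. Suppose that
\[
\phi_p(t)+\phi_p(\sigma-t)\approx0\ \text{ on }[0,\sigma],\qquad
\phi_p(t)+\phi_p(\sigma'-t)\approx0\ \text{ on }[\sigma'-L,L].
\]
Then there are $\lambda\in[0,1]$ and a $1$-Lipschitz, $b$-periodic $h:\R\to\R$ such that $h(t)+h(\sigma-t)$ and $h(t)+h(\sigma'-t)$ are constant, and
\begin{equation}\label{eq:h}
\phi_p(t)=\lambda t+h(t)+O(\eta)\qquad(0\le t\le L).
\end{equation}
\end{lemma}

\begin{proof}
Let $J=[\sigma/2,\sigma'/2]$. Extend $\phi_p|_J$ to a function $f$ on $\R$ by the rules
\[
f(t)+f(\sigma-t)=2\phi_p(\sigma/2),\qquad f(t)+f(\sigma'-t)=2\phi_p(\sigma'/2).
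\]
Then $f$ is nondecreasing and $1$-Lipschitz, and $f(t+b)-f(t)$ is a constant $\lambda b$. Put $h(t)=f(t)-\lambda t$.

Replace a point $t\in[0,L]$ by $\sigma-t$ if it lies to the left of $J$, and by $\sigma'-t$ if it lies to the right. The new point is in $[0,L]$, and it is either in $J$ or closer to $J$ by $b/2$. The move changes $|\phi_p-f|$ by $O(\eta)$. After at most $1+2L/b$ moves we reach $J$, where $\phi_p=f$.
\end{proof}

Once $h$ is fixed, call $a$ a \emph{period} if $h(t+a)-h(t)\approx0$ on $\R$. This difference has mean zero over $[0,b]$, so it is then $O(\eta)$ everywhere. Call $\rho$ a \emph{mirror} if $h(t)+h(\rho-t)\approx0$ on $\R$. We use two rules, each a number of times bounded in terms of $m$.

\begin{enumerate}[label=(P\arabic*)]
\item Sums and differences of periods are periods. A difference of two mirrors is a period. A mirror plus a period is a mirror.
\item Let $\Delta(t)$ be $h(t+a)-h(t)$ or $h(t)+h(\rho-t)$. Let $a'$ be a period with $|a'|\ge1/K$. If $\Delta\approx0$ on a closed interval of length at least $|a'|$, then $\Delta\approx0$ on $\R$.
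\end{enumerate}
Rule (P1) is immediate. For (P2), note that $\Delta(t+a')=\Delta(t)+O(\eta)$. At most $K$ consecutive translates of the interval by $a'$ cover an interval of length $b$, and $\Delta$ is exactly $b$-periodic.

In each model we shall construct $h$, with $b$ a slip of $E$ that occurs in (G2) or (G3), and prove:
\begin{equation}\label{eq:goal}
\text{for every slip $\gamma$, the number $\gamma(E)$ is a period and }\gamma(D)=\lambda\gamma(E)+O(\eta).
\end{equation}
Call a linear form $\tau$ \emph{good} if $\tau(E)$ is a mirror and $\phi_p(t)+\phi_p(t')=\tau(D)+O(\eta)$ for some $t,t'\in[0,L]$ with $t+t'=\tau(E)$. By \eqref{eq:h}, a good form satisfies
\[
h(t)+h(\tau(E)-t)=\tau(D)-\lambda\tau(E)+O(\eta)\qquad(t\in\R).
\]
Subtracting two such identities and averaging over $[0,b]$ gives both assertions of \eqref{eq:goal} for a difference of good forms. It therefore suffices to write every slip as a sum of at most two such differences.

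\subsubsection{A Shared Link}

Here $\phi_p(t)+\phi_p(e_{kl}-t)=d_{kl}+O(\eta)$ on $[0,e_{kl}]$ for every pair $k,l$. After exchanging $p$ and $q$ if necessary, let $e_{ip}$ be the largest of the numbers $e_{kp},e_{kq}$ with $k\ne p,q$. Apply Lemma~\ref{lem:unfold} with $\sigma=e_{ip}$ and $\sigma'=L$. Then $e_{qp}=L$ is a mirror.

For $k\ne p,q$ we have $e_{kp}\ge L-e_{kq}\ge b$, so $e_{kp}$ is a mirror by (P2). For distinct $k,l\ne p$, the number $e_{kp}-e_{lp}$ is therefore a period. Its size is at least $1/K$ by (G2), and at most $e_{kl}$. So $e_{kl}$ is a mirror by (P2). All the coordinate forms are good, and \eqref{eq:goal} follows.

\subsubsection{Individual Links}

Now it takes a triangle of observers to reflect a scale onto itself.

\begin{lemma}\label{lem:triangle}
Let $o,k,l$ be distinct. If $t,t'\in[0,\max\{e_{ok},e_{ol}\}]$ and $t+t'=e_{ok}+e_{ol}-e_{kl}$, then
\[
|\phi_o(t)+\phi_o(t')-(d_{ok}+d_{ol}-d_{kl})|\le3\eta.
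\]
\end{lemma}

\begin{proof}
We may assume that $t\le t'$ and $e_{ok}\le e_{ol}$. The triangle inequality gives $t\le(t+t')/2\le e_{ok}$. So $s=e_{ok}-t$ and $s'=e_{ol}-t'$ are nonnegative, and $s+s'=e_{kl}$. Add \eqref{eq:main} for the pairs $(o,k)$ and $(o,l)$, and subtract it for $(k,l)$.
\end{proof}

For distinct $k,l\ne p$ put $\tau_{kl}=e_{kp}+e_{lp}-e_{kl}$. For $k\ne p,q$ put
\[
\sigma_k=\tau_{kq}=L+e_{kp}-e_{kq}\in(0,2L).
\]
By (G2) and (G3), the $\sigma_k$ differ from $L$ and from each other by at least $1/K$. Lemma~\ref{lem:triangle} with $o=p$ gives the following.
\begin{enumerate}[label=(S\arabic*)]
\item $\phi_p(t)+\phi_p(\sigma_k-t)\approx0$ on $[0,\sigma_k]$ if $\sigma_k<L$, and on $[\sigma_k-L,L]$ if $\sigma_k>L$.
\item For distinct $k,l\ne p,q$, we have $\phi_p(t)+\phi_p(\tau_{kl}-t)\approx0$ on a subinterval of $[0,L]$ that is symmetric about $\tau_{kl}/2$ and has length
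\[
\min\{\tau_{kl},\ e_{kl}+|e_{kp}-e_{lp}|\}\ \ge\ \min\{\tau_{kl},\ |\sigma_k-\sigma_l|\}.
\]
\end{enumerate}
The last inequality uses $e_{kl}\ge|e_{kq}-e_{lq}|$. Once $h$ is constructed, (S1) and (S2) hold for $h$ as well, by \eqref{eq:h}. After exchanging $p$ and $q$ if necessary, we may assume that some $\sigma_k<L$.

\medskip\noindent
\emph{Step 1: two mirrors.} We construct $h$ and find $i,j$ such that $\sigma_i<\sigma_j$ are mirrors and $\sigma_i<L$.

\emph{Case A: some $\sigma_k>L$.} Let $\sigma_i$ be the largest value below $L$ and $\sigma_j$ the smallest above $L$. By (S1), Lemma~\ref{lem:unfold} applies to this pair.

\emph{Case B: every $\sigma_k<L$.} Since $q$ is not an outlier, there are distinct $i,j\ne q$ with $e_{ij}>e_{iq}$. Here $i\ne p$ because $L$ is maximal, and $j\ne p$ because $\sigma_i<L$. The number $\tau'=e_{iq}+e_{jq}-e_{ij}$ lies in $(0,e_{jq})$. So Lemma~\ref{lem:triangle} with $o=q$ gives $\phi_q(t)+\phi_q(\tau'-t)\approx0$ on all of $[0,\tau']$. Since $\phi_p(t)\approx-\phi_q(L-t)$ on $[0,L]$, the number $\sigma'=2L-\tau'$ satisfies the second hypothesis of Lemma~\ref{lem:unfold}.

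As $\tau'$ is symmetric in $i,j$, we may rename them so that $\sigma_i<\sigma_j$. Unfold with $\sigma=\sigma_j$ and this $\sigma'$. The resulting period is the slip
\[
b=e_{pq}-e_{qi}+e_{ij}-e_{jp}=\sigma_i-\tau_{ij}<\sigma_i.
\]
By (S1) and (P2), every $\sigma_k\ge\sigma_i$ is a mirror.

\medskip\noindent
\emph{Step 2: a period from a pair of observers.} Let $k,l\ne p,q$ be distinct. Suppose that
\begin{itemize}
\item $\sigma_l$ is a mirror;
\item $\sigma_k$ is a mirror or $\sigma_k<L$;
\item the closed interval between $\sigma_k$ and $\sigma_l$ contains mirrors $\rho,\rho'$ with $\rho'-\rho\ge1/K$.
\end{itemize}
We claim that $a=\sigma_k-\tau_{kl}=e_{pq}-e_{qk}+e_{kl}-e_{lp}$ is a period.

Write $\psi_n(s)=\phi_n(s)-\lambda s$ and $M_n=\max\{e_{np},e_{nq}\}$. For $n\ne p,q$, compare observer $n$ with $p$ directly, and also by way of $q$. By \eqref{eq:main} and \eqref{eq:h},
\[
\psi_n(s)\approx-h(e_{np}-s)\ \text{ on }[0,e_{np}],\qquad
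\psi_n(s)\approx h(L-e_{nq}+s)\ \text{ on }[0,e_{nq}].
\]
The two arguments of $h$ add up to $\sigma_n$. So if $\sigma_n$ is a mirror, both formulas hold on $[0,M_n]$. If $\sigma_n<L$, the second holds on $[0,M_n]$ because $M_n=e_{nq}$.

For $o\in\{p,q\}$ let $s_o=(e_{ko}+e_{kl}-e_{lo})/2$. The triangle inequality gives $0\le s_o\le e_{ko}$ and $0\le e_{kl}-s_o\le e_{lo}$. Hence every $s$ between $s_p$ and $s_q$ has $s\in[0,M_k]$ and $e_{kl}-s\in[0,M_l]$. On this interval, \eqref{eq:main} for the pair $(k,l)$ becomes
\[
h(L-e_{kq}+s)-h(e_{lp}-e_{kl}+s)\approx0.
\]
The two arguments differ by $a$. Their sum is $\sigma_k$ at $s=s_p$ and $\sigma_l$ at $s=s_q$. So the function $\Delta(t)=h(t+a/2)-h(t-a/2)$ satisfies $\Delta\approx0$ on $[\rho/2,\rho'/2]$.

Since $\rho$ is a mirror, $\Delta(\rho-t)=\Delta(t)+O(\eta)$. This doubles the interval to one of length $\rho'-\rho$, which is a period. The claim follows from (P2).

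\medskip\noindent
\emph{Step 3: every $\sigma_k$ is a mirror.} Let $i,j$ be as in Step 1, and suppose that $\sigma_k<\sigma_i$. Step 2 with $l=j$, $\rho=\sigma_i$ and $\rho'=\sigma_j$ shows that $a=\sigma_k-\tau_{kj}$ is a period. By (G3), $|a|\ge1/K$.

If $a>0$, then $\sigma_k>a$, so $\sigma_k$ is a mirror by (S1) and (P2). If $a<0$, then $\tau_{kj}>|a|$, so the interval in (S2) has length at least $\min\{|a|,\sigma_j-\sigma_i\}$. Both of these numbers are periods. Hence $\tau_{kj}$ is a mirror by (P2), and so is $\sigma_k=\tau_{kj}+a$.

This finishes Case B. In Case A it remains to treat $\sigma_k>\sigma_j$. Exchanging $p$ and $q$ replaces $h(t)$ by $-h(L-t)$, up to a constant, and each $\sigma_n$ by $2L-\sigma_n$. The argument just given then applies.

\medskip\noindent
\emph{Step 4: conclusion.} Step 2 now applies to all distinct $k,l\ne p,q$, with $\{\rho,\rho'\}=\{\sigma_k,\sigma_l\}$. Together with Step 3 and (P1), this shows that $\tau_{kl}$ is a mirror for all distinct $k,l\ne p$. By Lemma~\ref{lem:triangle}, the corresponding linear forms are good. Up to sign, every slip is one of
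\begin{align*}
e_{pj}-e_{jk}+e_{kl}-e_{lp}&=\tau_{jk}-\tau_{kl},\\
e_{ij}-e_{jk}+e_{kl}-e_{li}&=(\tau_{jk}-\tau_{ij})+(\tau_{li}-\tau_{kl}),
\end{align*}
where $i,j,k,l$ are now arbitrary distinct indices other than $p$. This proves \eqref{eq:goal}.

\subsubsection{From Periods to Linearity}

The rest of the proof is common to both models. Apply \eqref{eq:goal} to the slip with $\gamma(E)=b$. Since $\gamma(D)\ge3b/4$, we get $\lambda\ge1/2$ if $\eta_0$ is small. So $H(t)=h(t/\lambda)$ is $2$-Lipschitz, and \eqref{eq:goal} gives
\[
|H(t+\gamma(D))-H(t)|\le K\eta\qquad(t\in\R)
\]
for every slip. These are the slips of the unperturbed array, so Lemma~\ref{lem:transfer} gives $|H(t)-H(0)|\le K\Omega_D(\eta)$ for $|t|\le2$.

Let $\psi_k(s)=\phi_k(s)-\lambda s$, so that $\psi_k(0)=0$. By \eqref{eq:h}, $|\psi_p|\le K\Omega_D(\eta)$ on $[0,L]$. By \eqref{eq:main}, the same bound holds for $\psi_k$ on $[0,e_{kp}]$. Finally, if $k,l\neq p$ and $s\in[e_{kp},e_{kl}]$, then $e_{kl}-s\in[0,e_{lp}]$. So \eqref{eq:main} for $(k,l)$ extends the bound to $[0,e_{kl}]$. This proves Proposition~\ref{prop:rigid}.\qed

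\subsection{Proofs of Theorems \ref{thm:main}(b) and \ref{thm:region}}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $m=2$, then $\Omega_D=1$ and there is nothing to prove. Otherwise take $\theta$ from Proposition~\ref{prop:rigid}. By Lemma~\ref{lem:true}, the algorithm returns a $6\eps$-ruler $(u,c)$. Define $v$, $E$ and $\phi_i$ by Lemma~\ref{lem:equation}. Let $\bar e_i$ be the range computed from $E$, and let $\omega=\Omega_D(\eps)$. Proposition~\ref{prop:rigid} gives
\begin{equation}\label{eq:linear}
\phi_i(s)=\lambda s+O(\omega)\qquad(0\le s\le\bar e_i).
\end{equation}

Setting $s=e_{ij}$ in \eqref{eq:main} and \eqref{eq:linear} yields $(1-\lambda)d_{ij}=\lambda\theta c_{ij}+O(\omega)$. Maximizing both sides over pairs gives $1-\lambda=\lambda\theta+O(\omega)$. We may therefore take $\lambda=1/(1+\theta)$ in \eqref{eq:linear}. It follows that
\[
c_{ij}=d_{ij}+O(\omega),\qquad \hat R_i=R_i+O(\omega),\qquad\bar e_i=(1+\theta)R_i+O(\omega).
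\]

Recall that $\bar r_i=\phi_i(v_i)$ and $\theta u_i=v_i-\phi_i(v_i)$. If $v_i(x)\le\bar e_i$, then $\bar r_i(x)$ and $u_i(x)$ both equal $v_i(x)/(1+\theta)+O(\omega)$. If $v_i(x)>\bar e_i$, then both are at least $R_i-O(\omega)$, because $\phi_i(s)$ and $s-\phi_i(s)$ are nondecreasing. In either case $\hat r_i(x)=\min\{r_i(x),R_i\}+O(\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
Run the algorithm with all of $Y'$ as observers. Lemmas~\ref{lem:true} and~\ref{lem:equation} hold for the distance matrix of $Y'$, since they use neither the number of observers nor their diameter. That diameter lies in $[1-2\eps,1]$, so rescaling the ruler of Lemma~\ref{lem:true} shows that the output is a $12\eps$-ruler. Lemma~\ref{lem:equation} gives a single function $\phi$.

Some $m$ points of $Y'$ have a distance matrix within $2\eps$ of $D$. For $\eps\le\theta/2$, Proposition~\ref{prop:rigid} applies to these points with $\eta=53\eps$. It gives $\phi(s)=\lambda s+O(\omega)$ on an interval $[0,L]$ with $L\ge1-2\eps$, where $\omega=\Omega_D(\eps)$. Every pair in $Y'$ has $e_{kl}\le1+\theta\le2L$, so \eqref{eq:main} extends this estimate to $[0,e_{kl}]$.

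Thus \eqref{eq:linear} holds for all of $Y'$. The rest of the preceding proof gives $\hat r_i=r_i+O(\omega)$, since the normalization and the truncation each cost $O(\eps)$. By (D2) and the density of $Y'$, the quantity $\max_i|r_i(x)-r_i(x')|$ is within $2\eps$ of $d(x,x')$. We output $\max_i|\hat r_i(x)-\hat r_i(x')|$.
\end{proof}

\section{Obstructions to Calibration}\label{sec:lower}

\subsection{Indistinguishable Realizations}

On the tight span, every small approximate solution of the functional equation produces an ambiguity in the data.

\begin{lemma}\label{lem:twopoint}
Let $\psi_i$ be $\frac12$-Lipschitz functions on $[0,\infty)$ with $\psi_i(0)=0$, all equal in the shared model. Suppose that $0\le\eta\le\eps/24$ and
\begin{equation}\label{eq:psi}
|\psi_i(s)+\psi_j(d_{ij}-s)|\le\eta\qquad(i\ne j,\ \ 0\le s\le d_{ij}).
\end{equation}
Then $\Err_D(\eps)\ge\frac12\max_i\max_{[0,R_i]}|\psi_i|-4\eta$.
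\end{lemma}

\begin{proof}
Let $F_i(s)=s+\psi_i(s)$ and $\Phi(z)=(F_i(z_i))_i$. This is a bijection of $[0,\infty)^m$. Any point $(s,t)$ of the quadrant can be moved to the segment $s+t=d_{ij}$ by changing both coordinates weakly in the same direction. Hence, for some $\beta\in[1/2,3/2]$ depending on the point,
\[
|F_i(s)+F_j(t)-d_{ij}-\beta(s+t-d_{ij})|\le\eta.
\]
It follows that $\Phi(\mathcal T)\subset\mathcal T_\eta$ and $\Phi^{-1}(\mathcal T)\subset\mathcal T_{2\eta}$. By Lemma~\ref{lem:span}, both projections of
\[
\mathcal C=\{(z,z')\in\mathcal T\times\mathcal T:\ \|\Phi(z)-z'\|_\infty\le6\eta\}
\]
are onto. Choose a finite $X\subset\mathcal C$ whose two projections are $\eps$-dense. In the first realization, place the source labelled $(z,z')$ at $z$. In the second, place it at $z'$.

In both realizations, let observer $i$ read $z'_i$, and sort the readings with a fixed rule for ties. In the second realization the readings are the true distances. In the first they are within $\eps/4$ of $F_i(r_i(x))$, and $F_i$ has slope at least $1/2$. So the same ranking satisfies \eqref{eq:rank} in both.

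Let $(i,s)$ attain the maximum in the statement. In the shared model, take $i$ in a diametral pair. A shortest path from $y_i$ to a farthest observer contains a point $z$ with $z_i=s$. Include a pair $(z,z')\in\mathcal C$ in $X$. Since $F_i(s)\le F_i(R_i)\le R_i+\eta$, we have $|\min\{z'_i,R_i\}-F_i(s)|\le7\eta$. The two target values for this source differ by at least $|\psi_i(s)|-7\eta$, and every estimator misses one of them by half that amount.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}\label{sec:construct}

\emph{Ripples.} Fix $\xi\ge1$ and take $w_i,g_{ij}$ from Lemma~\ref{lem:coords}. Some open subinterval of $(0,1/2)$ of length $1/(2m+2)$ contains none of the numbers $\|\xi w_i\|$. Place a smooth bump of height one on it, and extend this to an odd $1$-periodic function $\chi$. We can arrange that $|\chi'|\le K$, independently of $\xi$. Put
\[
\psi_i(s)=A\,\chi(\xi(s-w_i)).
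\]
Then $\psi_i(0)=0$ and $|\psi_i'|\le KA\xi$. In the shared model the $\psi_i$ coincide. Since $\chi$ is odd and periodic,
\[
|\psi_i(s)+\psi_j(d_{ij}-s)|=A\,\big|\chi(\xi(w_i-s)+\xi g_{ij})-\chi(\xi(w_i-s))\big|\le KA\,\delta_D(\xi).
\]
So Lemma~\ref{lem:twopoint} applies with $\eta=\eps/24$ and $A=K^{-1}\min\{1/\xi,\eps/\delta_D(\xi)\}$, for $K$ large. For an observer with $R_i=1$, the interval $[0,R_i]$ contains a full period of $\psi_i$, so $|\psi_i|$ attains $A$ there. Taking the supremum over $\xi$ gives
\[
\Err_D(\eps)\ge\Omega_D(\eps)/K-\eps/6.
\]
The last term is absorbed for small $\eps$. Indeed, $\Omega_D=1$ if there is no nonzero slip, and otherwise $\Omega_D(\eps)/\eps\to\infty$ by Theorem~\ref{thm:exp}(a).

\medskip\noindent
\emph{Outliers.} Let $q$ be an outlier. Then $\rho=\min_{i,j\ne q}(d_{iq}-d_{ij})$ is positive, where $i=j$ is allowed. Let $\psi_q$ be a nonzero smooth $\frac12$-Lipschitz bump supported in $(0,\rho)$, and put $\psi_i(s)=-\psi_q(d_{iq}-s)$ for $i\ne q$. For $i,j\ne q$, the function $\psi_i$ vanishes on $[0,d_{ij}]$. So \eqref{eq:psi} holds with $\eta=0$, and Lemma~\ref{lem:twopoint} gives $\Err_D(\eps)\ge1/K$.\qed

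\section{Conclusion and Discussion}\label{sec:disc}

A finite array in general position can calibrate itself unless its slips are commensurable or, with individual links, it has an outlier. When it can, its accuracy is determined by how well the ratios of its slips are approximated by rationals. The constants in these results depend on the array, and the lower bounds are worst-case over geodesic spaces and over rankings at a given resolution.

\subsection{Open Questions}
\begin{enumerate}
\item Which arrays outside general position can calibrate themselves?
\item What is the rate when the true space is a fixed Riemannian manifold? Appendix~\ref{app:ball} transfers the two exact obstructions to the flat ball, but not the quantitative lower bound.
\item With independent noise, can averaging over many sources beat the approach of first ranking and then calibrating?
\end{enumerate}

\appendix

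\section{Why the obstructions apply to the flat ball}\label{app:ball}

\begin{proposition}
Let $y_1,\dots,y_m$ lie on the boundary of a closed Euclidean ball $B$ of dimension at least two, and let them form an array $D$. Suppose that the slips of $D$ are commensurable or, in the individual model, that $D$ has an outlier. Then there is a geodesic metric $d'$ on $B$, bilipschitz to the Euclidean one, with
\[
d'(y_i,y_j)=d_{ij},\qquad d'(y_i,x)=F_i(|x-y_i|)\quad(x\in B).
\]
The $F_i$ are smooth and strictly increasing, they coincide in the shared model, and some $F_i$ differs from the identity on $[0,R_i]$. In particular, the two metrics give identical exact rankings.
\end{proposition}

\begin{proof}
If the slips are commensurable, some $\xi\ge1$ has $\delta_D(\xi)=0$. So in either case Section~\ref{sec:construct} provides nontrivial smooth $\psi_i$ satisfying \eqref{eq:psi} with $\eta=0$. Rescale them so that $|\psi_i'|,|\psi_i''|\le A$ for a small $A\le1/2$. Put $F_i(s)=s+\psi_i(s)$ and $r_i=|x-y_i|$. Then $F_i'(s)=F_j'(d_{ij}-s)$ on $[0,d_{ij}]$. Choosing $s$ there with $s\le r_i$ and $d_{ij}-s\le r_j$ gives
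\[
|F_i'(r_i)-F_j'(r_j)|\le A(r_i+r_j-d_{ij}).
\]

For $x\ne y_i,y_j$, let $\beta$ be the angle $y_ixy_j$. The law of cosines gives $(r_i+r_j)^2-d_{ij}^2=2r_ir_j(1+\cos\beta)$. The inscribed angle theorem gives $\beta\ge\arcsin(d_{ij}/\operatorname{diam}B)$. Hence $r_i+r_j-d_{ij}\le C(1-|\cos\beta|)$, with $C$ depending on $D$ and $B$. If $AC\le1/2$, then
\begin{equation}\label{eq:angle}
F_j'(r_j)|\cos\beta|\le F_i'(r_i)|\cos\beta|+\tfrac12(1-|\cos\beta|)\le F_i'(r_i).
\end{equation}

Let $d'$ be the length metric induced by
\[
\rho(x,x')=\max\Big\{\tfrac12|x-x'|,\ \max_j|F_j(r_j(x))-F_j(r_j(x'))|\Big\}.
\]
It lies between $1/2$ and $3/2$ times the Euclidean metric, so $(B,d')$ is compact and therefore geodesic. By \eqref{eq:angle} and $F_i'\ge1/2$, the term $j=i$ attains the maximum whenever $x,x'$ lie on a segment issuing from $y_i$. So the segment from $y_i$ to $x$ has $\rho$-length $\rho(y_i,x)=F_i(r_i(x))$, and this is $d'(y_i,x)$. Finally, $F_i(d_{ij})=d_{ij}$ by \eqref{eq:psi}.
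\end{proof}

\section{Proofs of the Arithmetic Statements}\label{app:arith}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We use Banaszczyk's transference theorem \cite{Ban}: for a full-rank lattice in $\R^n$, the covering radius times the length of a shortest nonzero dual vector is at most $n/2$.

List the slips as $\gamma_0,\dots,\gamma_N$ with $\gamma_0\ne0$. All have size at most $2$. Write $\Omega=\Omega_D(\eta)$ and let
\[
\Lambda=\Big\{\Big(\eta n_1,\dots,\eta n_N,\ \sum_{a=0}^Nn_a\gamma_a\Big):\ n\in\Z^{N+1}\Big\}.
\]
A vector $(z,\xi)$ is in the dual lattice exactly when $\xi\gamma_0\in\Z$ and $\eta z_a+\xi\gamma_a\in\Z$ for $a\ge1$. A nonzero dual vector with $\xi=0$ has length at least $1/\eta\ge1/\Omega$. If $\xi\ne0$, then $|\xi|\ge1/2$, and the length is at least
\[
\max\{|\xi|,\delta_D(\xi)/\eta\}\ge\tfrac12\max\{2|\xi|,\delta_D(2\xi)/\eta\}\ge1/(2\Omega).
\]
So some point of $\Lambda$ is within $(N+1)\Omega$ of $(0,\dots,0,t)$. This bounds every term in the lemma except $\eta|n_0|$. For that term, use $|n_0|\le K(1+\sum_{a\ge1}|n_a|)$.
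\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
If the slips are commensurable, then $\delta_D(\xi)=0$ for some $\xi\ge1$, and $\Omega_D\ge1/\xi$. Otherwise $\delta_D$ has a positive minimum on each $[1,Q]$, so $\limsup_{\eps\to0}\Omega_D(\eps)\le1/Q$. This proves the first statement.

In Lemma~\ref{lem:coords}, discard the $g_{ij}$ that vanish by construction. These are $g_{1i}$ and $g_{23}$ in the individual model, and $g_{pq}$ for one diametral pair in the shared model. Call the rest $g_1,\dots,g_\kappa$. They are independent linear forms in the distances, where in the shared model we write $g_{ij}=d_{ij}-d_{pq}$. Also $\delta_D(\xi)\asymp\max_a\|\xi g_a\|$.

If all $g_a$ vanish, then $\Omega_D=1$. Otherwise assume $g_1\ne0$. Put $\alpha=(g_a/g_1)_{a\ge2}\in\R^{\kappa-1}$ and $\|n\alpha\|=\max_a\|n\alpha_a\|$. We claim that, for $\eps\le1$,
\begin{equation}\label{eq:discrete}
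\Omega_D(\eps)\asymp\sup_{n\in\Z,\ n\ge1}\ \min\Big\{\frac1n,\ \frac\eps{\|n\alpha\|}\Big\}.
\end{equation}
For the lower bound, take $\xi=4n/|g_1|\ge1$. For the upper bound, given $\xi\ge1$, let $n$ be an integer nearest to $\xi|g_1|$. If $n\ge1$, then $n\le K\xi$ and $\|n\alpha\|\le K\delta_D(\xi)$. If $n=0$, then $\delta_D(\xi)\ge1/K$, so $\xi$ contributes $O(\eps)$, while the right side of \eqref{eq:discrete} is at least $\eps$.

(a) By Dirichlet's theorem, for each $Q\ge1$ some $1\le n\le Q$ has $\|n\alpha\|\le Q^{-1/(\kappa-1)}$. Take $Q=\eps^{-(1-1/\kappa)}$.

(b) By the Borel--Cantelli lemma, almost every $\alpha$ satisfies $\|n\alpha\|\gtrsim(n\log^22n)^{-1/(\kappa-1)}$. Since the $g_a$ are independent forms, this holds for almost every metric. Terms of \eqref{eq:discrete} with $n>1/\eps$ are at most $\eps$. Each other term is at most
\[
(1/n)^{1/\kappa}\,(\eps/\|n\alpha\|)^{1-1/\kappa}\lesssim\eps^{1-1/\kappa}|\log\eps|^{2/\kappa}.
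\]

(c) We use the theorem of Kleinbock and Margulis \cite{KM}, in the simultaneous form given by Khintchine's transference principle. Suppose that $\alpha:U\to\R^{\kappa-1}$ is real analytic on a connected open set, and that its coordinates together with $1$ are linearly independent. Then at almost every point, $\|n\alpha\|\gtrsim n^{-1/(\kappa-1)-\zeta}$ for every $\zeta>0$.

Almost every placement lies in one of countably many connected analytic charts on which the points are distinct, the diametral pair is fixed, and $g_1\ne0$. On such a chart the functions $|y_i-y_j|$ are linearly independent. To see this, move $y_i$ and $y_j$ along a great circle through both, with angular coordinates $a$ and $a'$. The operator $\partial_a\partial_{a'}$ kills every other distance, but it does not kill $|\sin((a-a')/2)|$. So the $g_a$ are linearly independent functions, and the theorem applies to $\alpha$. The computation in (b) gives $\Omega_D(\eps)\le\eps^{1-1/\kappa-o(1)}$, and (a) gives the matching lower bound.
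\end{proof}

\begin{thebibliography}{BWAS21}

\bibitem[ABK23]{ABK} E.~Arias-Castro, C.~Berenfeld, and D.~Kane. Theoretical foundations of ordinal multidimensional scaling, including internal and external unfolding. arXiv:2310.00211, 2023.

\bibitem[Ban93]{Ban} W.~Banaszczyk. New bounds in some transference theorems in the geometry of numbers. \emph{Math. Ann.}, 296:625--635, 1993.

\bibitem[BD39]{BD} D.~G. Bourgin and R.~Duffin. The Dirichlet problem for the vibrating string equation. \emph{Bull. Amer. Math. Soc.}, 45:851--858, 1939.

\bibitem[BWAS21]{BWAS} M.~K. Banavar, S.~Wickramasinghe, M.~Achalla, and J.~Sun. Ordinal UNLOC: Target localization with noisy and incomplete distance measures. arXiv:2105.02671, 2021.

\bibitem[Dre84]{Dress} A.~W.~M. Dress. Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups. \emph{Adv. Math.}, 53:321--402, 1984.

\bibitem[FMR25]{FMR} C.~Fefferman, J.~Marty, and K.~Ren. Recovering geodesic distances from noisy observations. arXiv:2511.13025, 2025.

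\bibitem[FW65]{FW} N.~J. Fine and H.~S. Wilf. Uniqueness theorems for periodic functions. \emph{Proc. Amer. Math. Soc.}, 16:109--114, 1965.

\bibitem[HJM26a]{HJMa} H.~Huang, P.~Jiradilok, and E.~Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432, 2026.

\bibitem[HJM26b]{HJMb} H.~Huang, P.~Jiradilok, and E.~Mossel. Denoising distances in metric measure spaces. arXiv:2606.18301, 2026.

\bibitem[Isb64]{Isbell} J.~R. Isbell. Six theorems about injective metric spaces. \emph{Comment. Math. Helv.}, 39:65--76, 1964.

\bibitem[Joh41]{John} F.~John. The Dirichlet problem for a hyperbolic equation. \emph{Amer. J. Math.}, 63:141--154, 1941.

\bibitem[KLST71]{KLST} D.~H. Krantz, R.~D. Luce, P.~Suppes, and A.~Tversky. \emph{Foundations of Measurement, Volume I}. Academic Press, 1971.

\bibitem[KM98]{KM} D.~Y. Kleinbock and G.~A. Margulis. Flows on homogeneous spaces and Diophantine approximation on manifolds. \emph{Ann. of Math.}, 148:339--360, 1998.

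\bibitem[LG15]{LG} T.~Le~Gouic. Recovering metric from full ordinal information. arXiv:1506.03762, 2015.

\bibitem[Min62]{Minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29:341--346, 1962.

\end{thebibliography}

\end{document}
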